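\documentclass[11pt,fleqn,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}

\title{The rank-completing perturbation \\ hidden in the staircase algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the staircase algorithm for a singular pencil implicitly selects a
rank-completing perturbation, one that places all right ``random'' eigenvalues at the shift.
This choice governs the factor $\kappa$ by which noise is amplified in the rank decisions.
We study $\kappa$ in the limit of small tolerances, for shifts that are not eigenvalues.
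Let $\eta$ be the largest right minimal index. For every pencil with two distinct eigenvalues,
$\kappa$ is exponentially large in $\eta$ for most shifts, at a rate proportional to their
chordal distance. For the standard shifts,
$\kappa(0)\,\kappa(\infty)\ge(|\lambda|_{\max}/|\lambda|_{\min})^{\eta+1}$, and this rate is sharp.
For some pencils no sequence of shifts avoids exponential growth. If there is just one singular
block and the eigenvalues are simple, then taking the random eigenvalues as shifts reduces
$\kappa$, with high probability, to a polynomial times an eigenvector condition number.
\end{abstract}

\section{Introduction}
We consider a singular pencil $P(\lambda)=A-\lambda B$ and its \emph{true eigenvalues},
the points where the rank drops below the normal rank. The classical way to compute them is
to deflate the singular part with a staircase algorithm \cite{VD79}, as in Guptri \cite{DK93}.
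Such an algorithm is run at a point $\zeta$, usually $0$ or $\infty$, which we call the
\emph{shift}. It needs $\eta+1$ steps to find a minimal index $\eta$, and in each step it
has to decide which singular values are zero.

Hochstenbach, Mehl, and Plestenjak \cite{HMP} proposed to solve instead the regular problem
\begin{equation}\label{eq:rc}
P(\lambda)+\tau\,UD(\lambda)V^*,\qquad U,V\in\C^{n,k},\qquad k=n-\operatorname{nrank}P,
\end{equation}
where $U$ and $V$ are random with orthonormal columns and $D$ is a regular $k\times k$ pencil.
The spectrum of \eqref{eq:rc} consists of the true eigenvalues, the eigenvalues of $D$, and
left and right \emph{random eigenvalues}. One of their motives was the experience that the rank
decisions of a staircase get harder from step to step.

The two approaches look unrelated. We ask whether the staircase algorithm corresponds to
a particular matrix $V$ in \eqref{eq:rc}, and if so, how good a choice this is. It does, and
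the choice is usually exponentially bad.

As an illustration, take the $17\times18$ pencil
\[
\operatorname{diag}\big(L_{15}(\lambda),\ 0.1-\lambda,\ 10-\lambda\big),\qquad
L_m(\lambda)=[0\ \,I_m]-\lambda\,[I_m\ \,0].
\]
It is in canonical form and has well separated eigenvalues. Yet, at both standard shifts,
noise of norm $\varepsilon$ can move a singular value that ought to vanish to
$10^{16}\varepsilon$, to first order (Example~\ref{ex:sharp}).

We prove that such growth is the rule. Let $\kappa(\zeta)$ be the factor by which a small
tolerance has to exceed the noise level for the staircase at $\zeta$ to recover the structure of
$P$; see \eqref{eq:kappa}. Let $\eta$ be the largest right minimal index.
\emph{Throughout the paper, shifts are assumed not to be true eigenvalues.}
The main results are as follows.
\begin{enumerate}
\item The vectors at which the chains of the staircase end form a matrix $V$ for which all
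right random eigenvalues equal $\zeta$ (Theorem~\ref{thm:V}). The angle between this $V$ and the
null space of the singular part at a true eigenvalue gives a lower bound for $\kappa$
(Theorem~\ref{thm:amp}). Theorem~\ref{thm:finite} is a version for finite tolerances.
\item For \emph{every} pencil with true eigenvalues $\lambda_1\ne\lambda_2$ at chordal distance
$\chi$, we have $\kappa(\zeta)\ge e^{\varepsilon\chi(\eta+1)}$ for all but a fraction
$\varepsilon$ of the shifts. If $0$ and $\infty$ are not eigenvalues, then
\[
\kappa(0)\,\kappa(\infty)\ge|\lambda_2/\lambda_1|^{\eta+1}.
\]
Nothing else about the pencil enters these bounds (Theorem~\ref{thm:main}).
\item If the right singular part is one Gaussian block and there are two distinct eigenvalues,
then with high probability all shifts are exponentially bad at once (Theorem~\ref{thm:gauss}).
With two singular blocks, even changing the shift in every step need not help
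(Example~\ref{ex:two}).
\item If the only singular block is $L_\eta$ and the eigenvalues are simple, then the random
eigenvalues of \eqref{eq:rc} are a good sequence of shifts (Theorem~\ref{thm:cure}).
\end{enumerate}
These results do not contradict the backward stability of the staircase algorithm. It returns
the structure of a nearby pencil, and our question is when this is the structure of $P$.

The closest earlier work is by Edelman and Ma \cite{EM}. They traced staircase failures to a
small angle between the tangent space of an orbit and a ``staircase invariant space'',
and analyzed special examples of Boley, Demmel, and K{\aa}gstr\"om; see also \cite{Bol90,Pai81}.
Their theory describes what a failure looks like to first order. We are not aware of an earlier
lower bound that applies to all pencils with given eigenvalues and minimal indices.
For a constant shift, Theorem~\ref{thm:V} is a relative of the use of the staircase form in
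deadbeat control \cite{VD84} and unimodular embedding \cite{BVD88}. Error growth governed by the
value of a polynomial at an eigenvalue is familiar from Lanczos and QR recurrences \cite{PL93},
and varying the shift is the idea of rational Krylov methods \cite{Ruh84}. Kressner and
Plestenjak \cite{KP} showed that random $U$ and $V$ are unlikely to spoil the conditioning of
simple true eigenvalues.

Section~\ref{sec:prelim} fixes the algorithm and defines $\kappa$. We identify $V$ in
Section~\ref{sec:V}, relate it to $\kappa$ in Section~\ref{sec:amp}, and derive the exponential
bounds in Section~\ref{sec:exp}. Section~\ref{sec:random} treats random $V$. Examples and
conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
From now on we represent $\lambda\in\C\cup\{\infty\}$ by a unit vector $(a,b)\in\C^2$ with
$\lambda=a/b$, and we put $P(\lambda)=bA-aB$. The unimodular factor left free will not matter.
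The \emph{antipode} of $\lambda$ is $\lambda'=(-\overline b,\overline a)$. Expanding
$\lambda=c_\zeta(\lambda)\,\zeta+s_\zeta(\lambda)\,\zeta'$ defines linear forms $c_\zeta$ and
$s_\zeta$ with
\[
P(\lambda)=c_\zeta(\lambda)\,P(\zeta)+s_\zeta(\lambda)\,P(\zeta').
\]
The number $\chi(\lambda,\zeta):=|s_\zeta(\lambda)|\le1$ is the chordal distance. For finite
points it equals $|\lambda-\zeta|\,(1+|\lambda|^2)^{-1/2}(1+|\zeta|^2)^{-1/2}$.
We write $\|\cdot\|$ for the 2-norm and $\|P\|_F^2=\|A\|_F^2+\|B\|_F^2$, so that
$\|P(\lambda)\|\le\|P\|_F$.

Let $P$ be a complex pencil, square or rectangular, with $n$ columns and
$k=n-\operatorname{nrank}P\ge1$. Its Kronecker canonical form (KCF) contains right singular blocks
$L_{m_1},\dots,L_{m_k}$. Put $M=m_1+\cdots+m_k$ and $\eta=\max_i m_i$. The columns of these
blocks correspond to the minimal reducing subspace $\X$, of dimension $M+k$, and their rows to
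$\Y=A\X+B\X$, of dimension $M$.

For every $\lambda$, the matrix $P(\lambda)$ maps $\X$ onto $\Y$. The kernel $\K(\lambda)$ of this
map has the basis $Q(\lambda)=[q_1(\lambda)\ \dots\ q_k(\lambda)]$, where $q_i$ is the vector
$(b^{m_i},ab^{m_i-1},\dots,a^{m_i})^\top$ in the coordinates of the $i$th block. We denote an
orthonormal basis of $\K(\lambda)$ by $Q_{\rm o}(\lambda)$.
For generic $V$, the right random eigenvalues of \eqref{eq:rc} are the $M$ zeros of
$\det V^*Q(\lambda)$; see \cite[Lem.~4.5 and Thm.~4.6]{HMP}. We keep this name for the zeros for any
$V$ such that the determinant does not vanish identically.

We state the staircase algorithm in terms of subspaces and allow a new shift in each step.
The \emph{compression} of a matrix from $\mathcal S$ to $\mathcal T$ is its restriction to
$\mathcal S$ followed by the orthogonal projection onto $\mathcal T$. Null vectors count as right
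singular vectors for the singular value $0$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: Staircase algorithm for the right singular structure.}
\smallskip\hrule\smallskip
\noindent{\bf Input:} a pencil $\wt P$, shifts $\zeta_1,\zeta_2,\dots$, a tolerance $\delta\ge0$.\\
{\bf Output:} integers $\nu_j$ and $r_j$.\\
Put $\X_0=\{0\}$ and $\Y_0=\{0\}$. For $j=1,2,\dots$:\\[1mm]
\begin{tabular}{lp{0.86\textwidth}}
{\footnotesize 1:} & Let $G_j$ be the compression of $\wt P(\zeta_j)$ from $\X_{j-1}^\perp$ to
$\Y_{j-1}^\perp$. Let $\N_j$ be spanned by its right singular vectors with singular values
$\le\delta$. Put $\nu_j=\dim\N_j$ and $\X_j=\X_{j-1}\oplus\N_j$. Stop if $\nu_j=0$.\\
{\footnotesize 2:} & Let $H_j$ be the compression of $\wt P(\zeta_j')$ from $\N_j$ to
$\Y_{j-1}^\perp$, and let $r_j$ be the number of its singular values $>\delta$. Add their left
singular vectors to $\Y_{j-1}$ to get $\Y_j$. Collect the right singular vectors of the other
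$\nu_j-r_j$ singular values in a matrix $V_j$.
\end{tabular}
\smallskip\hrule\medskip

For a constant shift this is the usual SVD-based staircase reduction \cite{VD79,DK93}.
It reports $\nu_j-r_j$ blocks $L_{j-1}$, and $r_j-\nu_{j+1}$ Jordan blocks of size $j$ at the shift.
The left structure is found from the transposed pencil, to which our results apply as well.

The symbols $\X_j,\Y_j,\N_j,V_j,\nu_j,r_j$ will refer to the \emph{exact run}, with $\wt P=P$ and
$\delta=0$. Hats mark a run on $\wt P=P+E$ with $\delta>0$, carried out in exact arithmetic.
Such a run \emph{succeeds} if $\wh\nu_j=\nu_j$ and $\wh r_j=r_j$ for all $j\le\eta+1$, and it
\emph{fails} otherwise. We define the \emph{amplification factor} by
\begin{equation}\label{eq:kappa}
\kappa:=\liminf_{\delta\downarrow0}\frac{\delta}{\rho(\delta)},\qquad
\rho(\delta):=\inf\{\|E\|_F:\text{the run on $P+E$ fails}\}.
\end{equation}
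If all shifts equal $\zeta$, we write $\kappa(\zeta)$. The custom of setting the tolerance
slightly above the noise level presumes that $\kappa$ is modest.

\section{The staircase as a rank-completing perturbation}\label{sec:V}
Let $\F_m$ be the space of binary forms of degree $m$, with $\F_m=\{0\}$ for $m<0$. Put
$\omega_0=1$ and $\omega_j=s_{\zeta_1}\cdots s_{\zeta_j}\in\F_j$. We identify the domain and the
codomain of a block $L_m$ with the duals of $\F_m$ and $\F_{m-1}$. Then $L_m(\lambda)$ is, up to sign,
the dual map of multiplication by $s_\lambda$, and its null vector is evaluation at $\lambda$.

\begin{lemma}\label{lem:exact}
The spaces $\X_j$ and $\Y_j$ are direct sums of parts that belong to the right singular blocks.
In a block $L_m$ these parts are the annihilators of $\omega_j\F_{m-j}$ and
$\omega_j\F_{m-1-j}$, respectively. In particular,
\[
\nu_j=\#\{i:m_i\ge j-1\},\qquad r_j=\#\{i:m_i\ge j\},\qquad \X_{\eta+1}=\X,\qquad \Y_\eta=\Y.
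\]
\end{lemma}

\begin{proof}
By induction, $P(\lambda)\X_j\subseteq\Y_j$ for all $\lambda$, and
\[
\X_j=\{\xi:P(\zeta_j)\xi\in\Y_{j-1}\},\qquad \Y_j=\Y_{j-1}+P(\zeta_j')\X_j.
\]
This recursion does not involve the inner product, so we may run it in each block of the KCF.
All blocks other than the $L_m$ are injective at the shifts and contribute nothing.
In a block $L_m$, let the annihilator of $\Y_{j-1}$ be $\omega_{j-1}\F_{m-j}$, as it is for $j=1$.
Then the annihilator of $\X_j$ is $s_{\zeta_j}\omega_{j-1}\F_{m-j}=\omega_j\F_{m-j}$.
That of $\Y_j$ consists of all $f\in\omega_{j-1}\F_{m-j}$ with $s_{\zeta_j'}f\in\omega_j\F_{m-j}$.
As $s_{\zeta_j}$ and $s_{\zeta_j'}$ are coprime, this is $\omega_j\F_{m-1-j}$.
\end{proof}

Thus $V=[V_1\ \dots\ V_{\eta+1}]$ is an $n\times k$ matrix with orthonormal columns, as
\eqref{eq:rc} requires. We call it the \emph{staircase matrix}. Order the blocks so that
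$Q=[Q_1\ \dots\ Q_{\eta+1}]$, where $Q_j$ contains the columns of degree $j-1$.
Then $Q_j$ and $V_j$ have the same number of columns.

\begin{theorem}\label{thm:V}
We have $V_j^*Q_i(\lambda)=0$ for $i<j$, and $V_j^*Q_j(\lambda)=\omega_{j-1}(\lambda)\,C_j$ with a
constant nonsingular matrix $C_j$. Hence $\det V^*Q$ is a nonzero multiple of
$\omega_{m_1}\cdots\omega_{m_k}$. For a constant shift $\zeta$, all $M$ right random eigenvalues
of the staircase matrix are equal to $\zeta$.
\end{theorem}

\begin{proof}
Let $v$ be in the range of $V_j$. Since $v\perp\X_{j-1}$, Lemma~\ref{lem:exact} shows that the form
$v^*q_i\in\F_{m_i}$ is divisible by $\omega_{j-1}$. It therefore vanishes if $m_i<j-1$, and it is a
constant multiple of $\omega_{j-1}$ if $m_i=j-1$.

It remains to show that $v^*Q_j\equiv0$ implies $v=0$. Split $v=v_1+\cdots+v_k$ along the blocks.
If $m_i\ge j$, then within the $i$th block $P(\zeta_j')$ induces a bijection from
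$\X_j/\X_{j-1}$ to $\Y_j/\Y_{j-1}$. As $P(\zeta_j')v\in\Y_{j-1}$, we get $v_i\in\X_{j-1}$.
If $m_i<j-1$, the whole block lies in $\X_{j-1}$. If $m_i=j-1$, the block is spanned by the
vectors $q_i(\lambda)$, which are orthogonal to $v$. So $v\perp v_i$ for all $i$, and $v=0$.
\end{proof}

\section{Amplification in the rank decisions}\label{sec:amp}
Let $Q_{\rm low}=[Q_1\ \dots\ Q_\eta]$, and let $Z(\lambda)$ be an orthonormal basis of the
orthogonal complement of the range of $Q_{\rm low}(\lambda)$ in $\K(\lambda)$. The matrix
$V_{\eta+1}^*Z(\lambda)$ is square. For $\lambda$ different from the shifts we put
\[
\sigma(\lambda)=\sigma_{\min}\big(V_{\eta+1}^*Z(\lambda)\big),\qquad
\beta(\lambda)=\frac1{\chi(\lambda,\zeta_{\eta+1})\,\sigma(\lambda)}.
\]
For $k=1$, $\sigma(\lambda)$ is the cosine of the angle between $V$ and $\K(\lambda)$.

Let $\lambda_0$ be a true eigenvalue, of any multiplicity. Since $\dim\ker P(\lambda_0)>k$,
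there is a unit vector $x\notin\X$ with $P(\lambda_0)x=0$. With $z=P(\lambda_0')x$ we have
\begin{equation}\label{eq:xz}
P(\lambda)x=s_{\lambda_0}(\lambda)\,z,\qquad z\notin\Y.
\end{equation}
Indeed, if $z\in\Y$, then every $P(\lambda)$ would map $\X\oplus\C x$ into $\Y$ and have nullity
larger than $k$.

\begin{theorem}\label{thm:amp}
For every true eigenvalue $\lambda_0$ and every unit vector $q\in\K(\lambda_0)$,
\begin{equation}\label{eq:amp}
\frac1\kappa\le\sum_{j=1}^{\eta+1}\chi(\lambda_0,\zeta_j)\,\|V_j^*q\|.
\end{equation}
Consequently, $\kappa\ge k^{-1/2}\,\|(V^*Q_{\rm o}(\lambda_0))^{-1}\|$ and
$\kappa\ge\beta(\lambda_0)$.
\end{theorem}

\begin{proof}
Put $\X^+=\X\oplus\C x$ and $\Y^+=\Y\oplus\C z$, and let $y\in\Y^+$ be a unit vector orthogonal to
$\Y$. Then $y^*P(\lambda_0)$ vanishes on $\X^+$. Fix $\theta$ larger than the right-hand side of
\eqref{eq:amp}, and take
\[
E(\lambda)=\theta\delta\,c_{\lambda_0}(\lambda)\,yq^*,\qquad \|E\|_F=\theta\delta.
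\]
It suffices to show that the run on $\wt P=P+E$ fails for all small $\delta$.
Suppose that it succeeds along a sequence $\delta\to0$. Each computed singular subspace then has
the dimension of the corresponding exact null space or range. By induction and the continuity of
singular subspaces across a gap, all computed subspaces converge to the exact ones.

We first show that nothing is discarded in Line~1. Note that $\wt P(\lambda)\X^+\subseteq\Y^+$.
Assume that $\wh\X_{j-1}\subseteq\X^+$ and $\wh\Y_{j-1}\subseteq\Y^+$. Then $\wh G_j$ maps
$\X^+\ominus\wh\X_{j-1}$ into $\Y^+\ominus\wh\Y_{j-1}$, whose dimension is smaller by
$k-\sum_{i<j}(\nu_i-r_i)=\nu_j$. So $\wh G_j$ has $\nu_j$ independent null vectors in $\X^+$, and
since $\wh\nu_j=\nu_j$ they span $\wh\N_j$. This gives $\wh\X_j\subseteq\X^+$,
$\wh\Y_j\subseteq\Y^+$, and $\wt P(\zeta_j)\wh\N_j\subseteq\wh\Y_{j-1}$.

By Line~2, $\dist(\wt P(\zeta_j')\xi,\wh\Y_j)\le\delta\,\|\wh V_j^*\xi\|$ for $\xi\in\wh\N_j$.
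Write $\wh\X=\wh\X_{\eta+1}$ and $\wh\Y=\wh\Y_{\eta+1}$. Summing over $j$, we obtain
\begin{equation}\label{eq:dist}
\dist\big(\wt P(\lambda_0)\xi,\wh\Y\big)\le
\delta\sum_{j=1}^{\eta+1}\chi(\lambda_0,\zeta_j)\,\|\wh V_j^*\xi\|\qquad\text{for all }\xi\in\wh\X.
\end{equation}
The compression of $\wt P(\lambda_0)$ from $\wh\X$ to $\wh\Y$ converges to a surjective map with
kernel $\K(\lambda_0)$. Hence there are $\wh q\in\wh\X$ with $\wh q\to q$ and
$\wt P(\lambda_0)\wh q\perp\wh\Y$. For $\xi=\wh q$, the left-hand side of \eqref{eq:dist} is
\[
\|\wt P(\lambda_0)\wh q\|\ge|y^*\wt P(\lambda_0)\wh q|=\theta\delta\,|q^*\wh q|.
\]
Dividing by $\delta$ and passing to the limit contradicts the choice of $\theta$. This proves
\eqref{eq:amp}.

At most $k$ of the $V_j$ are nonempty, so the right-hand side of \eqref{eq:amp} is at most
$\sqrt k\,\|V^*q\|$. This gives the first consequence. For the second, take a unit vector $q_0$ in the
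range of $Z(\lambda_0)$ with $\|V_{\eta+1}^*q_0\|=\sigma(\lambda_0)$. By Theorem~\ref{thm:V},
$[V_1\ \dots\ V_\eta]^*Q_{\rm low}(\lambda_0)$ is nonsingular. We can therefore make $q_0$ orthogonal
to $V_1,\dots,V_\eta$ by adding a vector from the range of $Q_{\rm low}(\lambda_0)$. This does not
change $V_{\eta+1}^*q_0$ and does not decrease the norm. Now normalize and apply \eqref{eq:amp}.
\end{proof}

A first-order bound with an exponentially large constant might hold only for exponentially small
tolerances. The next result gives an explicit range.

\begin{theorem}\label{thm:finite}
Let $\eta\ge1$ and $\|P(\lambda)\|\le1$ for all $\lambda$. Let $\lambda_0,x,z$ be as in
\eqref{eq:xz}, let $d=\dist(z,\Y)$, and let $\mu$ be the smallest nonzero singular value of the
restriction of $P(\lambda_0)$ to $\X$. Then
\[
\rho(\delta)\le\frac{4\delta}{d^2\,\beta(\lambda_0)}\qquad\text{for all }0<\delta<\frac{\mu d}8.
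\]
\end{theorem}

\begin{proof}
Write $s=s_{\zeta_{\eta+1}}$ and $t=4\delta/d$, so that $2t/\mu<1$. Since
$V_{\eta+1}^*Q_{\rm low}=0$, there is a unit vector $v$ in the range of $V_{\eta+1}$ whose orthogonal
projection $e$ onto $\K(\lambda_0)$ has norm $\sigma(\lambda_0)$. Let $\varphi$ be the row vector that
agrees with $e^*$ on $\X$ and vanishes on $x$ and on $(\X\oplus\C x)^\perp$. As $\dist(x,\X)\ge d$, we have
$\|\varphi\|\le\sigma(\lambda_0)/d$. Take
\[
E(\lambda)=t\,s(\lambda_0)\,c_{\lambda_0}(\lambda)\,z\varphi,\qquad
\|E\|_F\le\frac{4\delta}{d^2\,\beta(\lambda_0)}.
\]

Because $e-v\perp\K(\lambda_0)$, there is $u\in\Y$ with $u^*P(\lambda_0)=t\,s(\lambda_0)(e-v)^*$ on
$\X$ and $\|u\|\le t/\mu$. Put $w^*=u^*P(\lambda_0')+t\,s(\lambda_0')v^*$. Then $\|w\|\le2t/\mu<1$.
Define injective maps by $S\xi=\xi+(w^*\xi)x$ on $\X$ and $Ty=y+(u^*y)z$ on $\Y$. They satisfy
\begin{equation}\label{eq:ST}
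\wt P(\lambda)S\xi=TP(\lambda)\xi+t\,s(\lambda)(v^*\xi)\,z\qquad\text{for all }\xi\in\X.
\end{equation}
Indeed, both sides are linear in $\lambda$. They agree at $\lambda_0$ by the choice of $u$, and at
$\lambda_0'$ by the choice of $w$.

Suppose that the run succeeds. We claim that $\wh\X_j=S\X_j$ for $j\le\eta+1$ and $\wh\Y_j=T\Y_j$ for
$j\le\eta$. Assume this for $j-1$. The last term of \eqref{eq:ST} vanishes for $\xi\in\X_\eta$ and for
$\lambda=\zeta_{\eta+1}$. So $S\X_j\ominus S\X_{j-1}$ consists of null vectors of $\wh G_j$, and it
equals $\wh\N_j$ because its dimension is $\nu_j$. For $j\le\eta$, the range of $\wh H_j$ lies in
$T\Y_j\ominus T\Y_{j-1}$, which has dimension $r_j$. The claim follows.

Let $\wh v\in\wh\N_{\eta+1}$ be the component of $Sv$ orthogonal to $S\X_\eta$. Then $\|\wh v\|<2$, and
\eqref{eq:ST} gives $\|\wh H_{\eta+1}\wh v\|=t\,\dist(z,T\Y)$. Let $\psi$ be the row vector of norm $1/d$
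that vanishes on $\Y$ and has $\psi z=1$. The row vector $(1+u^*z)\psi-u^*$ vanishes on $T\Y$, maps $z$
to $1$, and has norm at most $(1+2\|u\|)/d<2/d$. Hence $\dist(z,T\Y)>d/2$ and
$\|\wh H_{\eta+1}\|>td/4=\delta$. This contradicts $\wh r_{\eta+1}=r_{\eta+1}=0$.
\end{proof}

If there is only one singular block, $\beta$ also bounds $\kappa$ from above.

\begin{proposition}\label{prop:upper}
Let the KCF of $P$ consist of $L_\eta$ and simple eigenvalues $\lambda_1,\dots,\lambda_p$, $p\ge1$.
Let $y_i$ be a unit left null vector of $P(\lambda_i)$, and put
$\Gamma=1/\sigma_{\min}([y_1\ \dots\ y_p])$. Then
\[
\max_i\beta(\lambda_i)\le\kappa\le\Gamma\sqrt p\,\max_i\beta(\lambda_i).
\]
\end{proposition}

\begin{proof}
Only the upper bound is left to prove. Let $\delta\to0$ and $\|E\|_F\le\theta\delta$, where
$\theta\,\Gamma\sqrt p\,\max_i\beta(\lambda_i)<1$. For $j\le\eta+1$, the exact $G_j$ has full row rank
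and one more column than rows. For $j\le\eta$, the exact $H_j$ is a nonzero column. For small
$\delta$ all these decisions are thus correct and discard nothing, and the computed subspaces
converge to the exact ones.

Let the unit vector $\wh v$ span $\wh\N_{\eta+1}$, and put $f=\wh H_{\eta+1}\wh v$. The run succeeds
if $\|f\|\le\delta$. As before, choose unit vectors $\wh q_i\in\wh\X_{\eta+1}$ with
$\wh q_i\to Q_{\rm o}(\lambda_i)$ and $\wt P(\lambda_i)\wh q_i\perp\wh\Y_\eta$. Then
$\wt P(\lambda_i)\wh q_i=s_{\zeta_{\eta+1}}(\lambda_i)(\wh v^*\wh q_i)f$, and so
\begin{equation}\label{eq:f}
|y_i^*f|=\big(\beta(\lambda_i)+o(1)\big)\,|y_i^*E(\lambda_i)\wh q_i|.
\end{equation}
The $y_i$ form a basis of $\Y^\perp$, and $f\in\wh\Y_\eta^\perp\to\Y^\perp$. Therefore
$\|f\|\le(\Gamma\sqrt p\,\max_i\beta(\lambda_i)+o(1))\,\theta\delta$, which is eventually
less than $\delta$.
\end{proof}

\begin{remark}\rm
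Formula \eqref{eq:f} holds for every direction of $E$. In this setting the amplification
acts on any noise for which the single number $y_i^*E(\lambda_i)\wh q_i$ is not unusually small.
\end{remark}

\section{Exponential lower bounds}\label{sec:exp}
We now bound $\beta$ without knowing the entries of the pencil. By Theorem~\ref{thm:V}, the
determinant of $V_{\eta+1}^*Z(\lambda)$ is an explicit function times two unknown factors, one
depending on the shifts and one on $\lambda$. A product of cosines is at most one, and this allows
us to eliminate the unknown factors.

\begin{lemma}\label{lem:sep}
There are a positive function $g(\lambda)$, independent of the shifts, and a positive number $F$,
independent of $\lambda$, such that
\[
\gamma(\lambda):=\frac{F\,g(\lambda)}{\chi(\lambda,\zeta_1)\cdots\chi(\lambda,\zeta_{\eta+1})}
\qquad\text{satisfies}\qquad 1\le\gamma(\lambda)\le\beta(\lambda)
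\]
for all $\lambda$ different from the shifts. If $k=1$, then $g(\lambda)=\|q_1(\lambda)\|$.
\end{lemma}

\begin{proof}
Let $h$ be the number of blocks $L_\eta$. The component of $Q_{\eta+1}(\lambda)$ orthogonal to the
range of $Q_{\rm low}(\lambda)$ is $Z(\lambda)R(\lambda)$, with a nonsingular $h\times h$ matrix
$R(\lambda)$. Theorem~\ref{thm:V} gives
\[
V_{\eta+1}^*Z(\lambda)=\omega_\eta(\lambda)\,C_{\eta+1}R(\lambda)^{-1}.
\]
With $g=|\det R|^{1/h}$ and $F=|\det C_{\eta+1}|^{-1/h}$, the geometric mean of the singular values
of this matrix is $|\omega_\eta(\lambda)|/(Fg(\lambda))$. It lies between $\sigma(\lambda)$ and $1$.
Multiply by $\chi(\lambda,\zeta_{\eta+1})\le1$ and take reciprocals.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ have largest right minimal index $\eta$ and true eigenvalues $\lambda_1\ne\lambda_2$.
\begin{enumerate}
\item For any two constant shifts $\zeta$ and $\vartheta$ that are not true eigenvalues,
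\[
\kappa(\zeta)\,\kappa(\vartheta)\ge
\left(\frac{\chi(\lambda_2,\zeta)\,\chi(\lambda_1,\vartheta)}
{\chi(\lambda_1,\zeta)\,\chi(\lambda_2,\vartheta)}\right)^{\eta+1}.
\]
In particular, $\kappa(0)\,\kappa(\infty)\ge|\lambda_2/\lambda_1|^{\eta+1}$ if $0$ and $\infty$ are not
true eigenvalues.
\item Let $0<\varepsilon<1$, and let $\zeta$ be uniformly distributed on the Riemann sphere. Outside
an event of probability at most $\varepsilon$,
\[
\kappa(\zeta)\ge\exp\big(\varepsilon\,(\eta+1)\,\chi(\lambda_1,\lambda_2)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:amp} and Lemma~\ref{lem:sep}, both $\gamma(\lambda_1)$ and $\gamma(\lambda_2)$ lie in
$[1,\kappa(\zeta)]$. Taking their quotient removes $F$ and gives
\begin{equation}\label{eq:band}
\log\kappa(\zeta)\ge|c-(\eta+1)\,\ell(\zeta)|,\qquad
\ell(\zeta):=\log\frac{\chi(\lambda_1,\zeta)}{\chi(\lambda_2,\zeta)},
\end{equation}
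where $c=\log(g(\lambda_1)/g(\lambda_2))$ does not depend on $\zeta$.

1) Add \eqref{eq:band} for $\zeta$ and $\vartheta$. By the triangle inequality, the sum is at least
$(\eta+1)(\ell(\vartheta)-\ell(\zeta))$. The special case follows from
$\chi(\lambda,0)/\chi(\lambda,\infty)=|\lambda|$.

2) We bound the density of $\ell(\zeta)$. After a rotation of the sphere, $\lambda_2=\infty$ and
$\lambda_1=t\ge0$. Then $\chi(\lambda_1,\lambda_2)=(1+t^2)^{-1/2}$, and $\ell(\zeta)$ differs from
$\log|\zeta-t|$ by a constant. Put $a=1+t^2+r^2$ and $b=2tr$. The density of $\log|\zeta-t|$ at $\log r$ is
\[
\frac{r^2}\pi\int_0^{2\pi}\frac{d\phi}{(a+b\cos\phi)^2}
=\frac{2r^2}{a^2-b^2}\cdot\frac1{\sqrt{1-b^2/a^2}}.
\]
Here $a^2-b^2=(1+t^2-r^2)^2+4r^2\ge4r^2$ and $b/a\le t/\sqrt{1+t^2}$. So the density is at most
$1/(2\chi(\lambda_1,\lambda_2))$. By \eqref{eq:band}, the claimed bound can fail only if $\ell(\zeta)$
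lies in a fixed interval of length $2\varepsilon\,\chi(\lambda_1,\lambda_2)$.
\end{proof}

Exceptional shifts can exist; see Example~\ref{ex:sharp}. For a Gaussian singular block they are
unlikely to.

\begin{theorem}\label{thm:gauss}
Let $P=\left[\begin{smallmatrix}P_1&P_{12}\\0&P_2\end{smallmatrix}\right]$, where $P_1$ is an
$\eta\times(\eta+1)$ pencil whose coefficients have independent standard complex Gaussian entries,
$P_{12}$ is arbitrary, and $P_2$ is a fixed pencil of full column normal rank with distinct true
eigenvalues $\lambda_1,\dots,\lambda_p$, $p\ge2$. Put
$\varrho=\max_\zeta\min_i\chi(\lambda_i,\zeta)<1$. With probability at least $1-\varepsilon$,
\[
\kappa(\zeta)\ge\frac{\varepsilon}{2\sqrt p\,(\eta+1)}\;\varrho^{-(\eta+1)}
\qquad\text{simultaneously for all shifts }\zeta.
\]
\end{theorem}

\begin{proof}
Almost surely $P_1(\lambda)$ has full row rank for all $\lambda$. Then $P$ has the single right minimal
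index $\eta$ and the same true eigenvalues as $P_2$. Up to a constant factor, which we absorb in $F$,
$q_1$ is the vector of signed maximal minors of $P_1$, padded with zeros. So
$g(\lambda)^2=\det P_1(\lambda)P_1(\lambda)^*$. For fixed $\lambda$ the matrix $P_1(\lambda)$ is standard
Gaussian. By Gram--Schmidt on its rows, $g(\lambda)^2$ is a product of independent Gamma variables
with shapes $2,\dots,\eta+1$. Hence
\[
\mathbb E\,g(\lambda)^2=(\eta+1)!,\qquad \mathbb E\,g(\lambda)^{-2}=1/\eta!\,.
\]
For a form $f=\sum_jf_ja^jb^{\eta-j}$, the Cauchy--Schwarz inequality gives
$|f|^2\le\sum_j|f_j|^2/\binom\eta j$ on the sphere, and this sum is $\eta+1$ times the mean of $|f|^2$.
Thus $\mathbb E\max_\lambda g(\lambda)^2\le(\eta+1)(\eta+1)!$. By Markov's inequality, with probability
at least $1-\varepsilon$ we have both
\[
\max_\lambda g(\lambda)^2\le\frac{2(\eta+1)(\eta+1)!}\varepsilon\qquad\text{and}\qquad
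\sum_{i=1}^pg(\lambda_i)^{-2}\le\frac{2p}{\varepsilon\,\eta!}.
\]
Given $\zeta$, choose $i$ with $\chi(\lambda_i,\zeta)\le\varrho$. Since $\gamma(\zeta')\ge1$ and
$\chi(\zeta',\zeta)=1$,
\[
\kappa(\zeta)\ge\frac{\gamma(\lambda_i)}{\gamma(\zeta')}\ge
\frac{g(\lambda_i)}{g(\zeta')}\,\varrho^{-(\eta+1)},
\]
and the claim follows.
\end{proof}

\section{Random perturbations and random shifts}\label{sec:random}
The method of \cite{HMP} also has to recognize quantities that vanish for exact data, namely
$U^*y$ and $V^*x$ for the left and right eigenvectors of a true eigenvalue. They are controlled by
the same expression as in Theorem~\ref{thm:amp}, but now with a random $V$. The following
elementary estimate is in the spirit of \cite{KP}.

\begin{proposition}\label{prop:rc}
Let $P$ be square. Let $y$ be a unit left eigenvector of $P+\tau\,UDV^*+E$ for an eigenvalue $\lambda$
at which $D(\lambda)$ and $V^*Q_{\rm o}(\lambda)$ are nonsingular. Then
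\[
\|U^*y\|\le|\tau|^{-1}\,\|D(\lambda)^{-1}\|\,\|(V^*Q_{\rm o}(\lambda))^{-1}\|\,\|E\|_F.
\]
If $V$ is Haar distributed among the complex $n\times k$ matrices with orthonormal columns, then for
each fixed $\lambda_0$,
\[
\mathbb P\big(\|(V^*Q_{\rm o}(\lambda_0))^{-1}\|>t\big)\le k^2n/t^2.
\]
\end{proposition}

\begin{proof}
Multiplying the eigenvector equation by $Q_{\rm o}(\lambda)$ gives
$\tau\,y^*UD(\lambda)V^*Q_{\rm o}(\lambda)=-y^*E(\lambda)Q_{\rm o}(\lambda)$, which proves the first bound.

Let $d_i$ be the distance from the $i$th row of $V^*Q_{\rm o}(\lambda_0)$ to the span of the other rows.
The squared Frobenius norm of the inverse is $\sum_id_i^{-2}$. We have $d_i=|v_i^*\xi|$, where $v_i$ is
the $i$th column of $V$ and $\xi\in\K(\lambda_0)$ is a unit vector orthogonal to the other columns. Given
these columns, $v_i$ is uniform on the unit sphere of their orthogonal complement, so
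$\mathbb P(d_i^2<a)\le na$. Take $a=k/t^2$ and sum over $i$.
\end{proof}

The same holds for $V^*x$, by taking conjugate transposes. This only shows that true eigenvalues
pass the test of \cite{HMP} under small noise; we do not analyze the rejection of the other eigenvalues.

Theorem~\ref{thm:V} can also be read in reverse. For $k=1$, a staircase whose shifts are the random
eigenvalues of a given $V$ selects the projection of this $V$ onto $\X$. The values that
\cite{HMP} throws away can therefore repair the staircase.

\begin{theorem}\label{thm:cure}
Let $P$, $p$, and $\Gamma$ be as in Proposition~\ref{prop:upper}, with $\eta\ge1$. Let
$\zeta_1,\dots,\zeta_\eta$ be the right random eigenvalues for a uniformly distributed unit vector
$v\in\C^n$, and let $\zeta_{\eta+1}$ be uniform on the Riemann sphere. Then
$\kappa\le2\,\Gamma p^{3/2}\sqrt\eta/\varepsilon$ with probability at least $1-\varepsilon$.
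\end{theorem}

\begin{proof}
Almost surely no shift is a true eigenvalue. The form $v^*q_1$ is a multiple of $\omega_\eta$, so
$v\perp\X_\eta$ by Lemma~\ref{lem:exact}. Hence $V_{\eta+1}$ is the normalized projection of $v$ onto
$\X$, which is uniform on the unit sphere of $\X$. It follows that $\sigma(\lambda_i)^2$ has the
distribution Beta$(1,\eta)$, while $\chi(\lambda_i,\zeta_{\eta+1})^2$ is uniform on $[0,1]$.
Put $a=\varepsilon/(2p)$. Each of the $2p$ events $\sigma(\lambda_i)^2<a/\eta$ and
$\chi(\lambda_i,\zeta_{\eta+1})^2<a$ has probability at most $a$. If none occurs, then
$\beta(\lambda_i)\le\sqrt\eta/a$ for all $i$, and Proposition~\ref{prop:upper} applies.
\end{proof}

\section{Examples}\label{sec:ex}
The two examples below are worked out exactly. We write their pencils in the form $A-\lambda B$.

\begin{example}\rm\label{ex:sharp}
Let $P=\operatorname{diag}(L_\eta(\lambda),\,\lambda_1-\lambda,\,\lambda_2-\lambda)$ with distinct nonzero
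$\lambda_1,\lambda_2\in\C$. The staircase matrix is the first unit vector for the shift $\infty$, and the
$(\eta+1)$st for the shift $0$. The corresponding functions $\beta$ are
\[
\beta_\infty(\lambda)=\big((1+|\lambda|^2)(1+|\lambda|^2+\cdots+|\lambda|^{2\eta})\big)^{1/2},
\qquad \beta_0(\lambda)=\beta_\infty(1/\lambda),
\]
and Proposition~\ref{prop:upper} holds with $\Gamma=1$. If $|\lambda_1|<1<|\lambda_2|$, then
\[
|\lambda_2|^{\eta+1}\le\kappa(\infty)\le C\,|\lambda_2|^{\eta+1},\qquad
|\lambda_1|^{-\eta-1}\le\kappa(0)\le C\,|\lambda_1|^{-\eta-1},
\]
with $C$ independent of $\eta$. So the bound for $\kappa(0)\,\kappa(\infty)$ in Theorem~\ref{thm:main} is
attained up to a constant factor. The pencil in the introduction has $\eta=15$, $\lambda_1=0.1$, and
$\lambda_2=10$.

If both eigenvalues lie in the open unit disk, then $\kappa(\infty)$ stays bounded as $\eta\to\infty$.
Thus part~2 of Theorem~\ref{thm:main} cannot hold for all shifts.
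\end{example}

\begin{example}\rm\label{ex:two}
Let $\eta\ge1$ and
\[
P=\operatorname{diag}\big(L_\eta(\lambda),\ L_\eta(\lambda/4),\ \tfrac12-\lambda,\ 1-\lambda/8\big),
\]
and take \emph{any} sequence of shifts. The exact run splits along the blocks. Applying
Lemma~\ref{lem:sep} to each singular block gives functions $\gamma_1,\gamma_2$ with
$1\le\gamma_i\le\beta$. The shifts enter $\gamma_1/\gamma_2$ only through a constant factor, and
this quotient is proportional to
\[
\Phi(\lambda)=\frac{\|(1,\lambda,\dots,\lambda^\eta)\|}{\|(1,\lambda/4,\dots,(\lambda/4)^\eta)\|}.
\]
Since $\Phi(8)\ge4^\eta\sqrt{3/4}$ and $\Phi(\frac12)\le\sqrt{4/3}$, we get
\[
\beta(8)\,\beta(\tfrac12)\ge\gamma_1(8)\,\gamma_2(\tfrac12)
=\gamma_2(8)\,\gamma_1(\tfrac12)\,\frac{\Phi(8)}{\Phi(\frac12)}\ge\tfrac34\cdot4^\eta.
\]
Hence $\kappa\ge\sqrt3\cdot2^{\eta-1}$, even if the shifts are chosen with full knowledge of $P$.

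Theorem~\ref{thm:finite} applies to $P/\sqrt2$ at both eigenvalues, with $\mu\ge1/\sqrt{130}$ and
$d\ge1/\sqrt2$. Here we use that the singular values of $b\,[0\ \,I]-a\,[I\ \,0]$ are at least
$\big||a|-|b|\big|$. It follows that $\rho(\delta)<10\,\delta\,2^{-\eta}$ for every sequence of
shifts and every tolerance $0<\delta\le10^{-2}$. For comparison, append two zero rows and take a
random $V$. By Proposition~\ref{prop:rc}, $\|(V^*Q_{\rm o}(\lambda))^{-1}\|$ is at most
$4\sqrt{(\eta+2)/\varepsilon}$ at both eigenvalues with probability at least $1-\varepsilon$.
\end{example}

\section{Conclusions}\label{sec:concl}
The staircase algorithm and the method of \cite{HMP} both depend on the angle between a matrix $V$ and
the null space of the singular part at the true eigenvalues. A random $V$ loses a polynomial factor.
The staircase with a constant shift takes a $V$ whose random eigenvalues all coincide.
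As soon as there are two distinct true eigenvalues, it loses a factor exponential in the largest minimal
index for most shifts, whatever the entries of the pencil are. This gives a rigorous basis for the
experience reported in \cite{HMP}.

Our analysis models errors as a perturbation of the input, and it does not cover shifts that are
themselves eigenvalues. It is open whether a staircase that deflates one direction at a time, guided by
the random eigenvalues and their eigenvectors, extends Theorem~\ref{thm:cure} to several singular blocks.
By Example~\ref{ex:two}, the choice of shifts alone cannot achieve this.

\end{document}
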